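\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\ms}{\mathrm{ms}}

\title{Tempered posteriors are the optimal proposals\\ for likelihood-free inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many simulations are needed to compute a posterior expectation from a black-box simulator with continuous output, and where they should be run. The criterion is the local asymptotic minimax error, which we find with its exact constant over all adaptive algorithms and all estimators. Suppose the data are $k$-dimensional and their log-density obeys a uniform smoothness bound of order $\beta$. Then the unique optimal proposal is the prior times the likelihood to the power $\tau=(\beta+k)/(2\beta+k)$, times an explicit factor for the quantity of interest. The optimum is attained by two rounds of Approximate Bayesian Computation (ABC) with a tolerance that depends on the parameter. We also give the exact efficiency of other proposals. For the probability of a 50\% credible set, the best sequential method improves on the best use of prior simulations by the exponential of the order-$\tau$ R\'enyi divergence of posterior from prior. In the Gaussian example the geometric mean of prior and posterior is exponentially inefficient in the dimension, while the efficiency of the posterior tends to one.
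\end{abstract}

\section{Introduction}

Approximate Bayesian Computation (ABC) estimates a posterior $p$ by drawing parameters $\theta$ from the prior $\pi$, simulating data, and keeping the parameters whose data land within a tolerance of the observation. Neural methods fit a density estimator to the simulations instead. In both cases most prior draws have a very small likelihood $L(\theta)$ and say little about the posterior.

Sequential methods therefore use early simulations to build a proposal $q$ for later ones. This has a cost, since regions that are visited less often are estimated less accurately. With continuous data one can compensate by smoothing more heavily in those regions, which adds bias. Proposal, smoothing and estimator thus have to be chosen together. What is the smallest number of simulations that any such choice needs, and which proposal achieves it?

Earlier answers hold the acceptance rule fixed. \citet{Beaumont} tune the width of a perturbation kernel. \citet{FP} show that the geometric mean $q\propto\sqrt{\pi p}$ maximizes the effective sample size of importance-sampling ABC, and \citet{LF} study proposals in the large-data limit. \citet{AWF} optimize an efficiency functional over all proposal densities. They obtain the geometric mean as a leading approximation, and find that it beats the posterior by a factor exponential in the number of parameters. \citet{FB} derive the allocation that minimizes the variance of a given posterior expectation when exact matches have positive probability. The bias has been studied separately, mainly for simulations from the prior \citep{Blum,BVW}. For density-estimation methods both the posterior \citep{SNL} and the geometric mean are in use, and \citet[\S2.4.1]{pydelfi} state the choice of an optimal proposal as an open question.

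In this paper we answer the question for posterior expectations, with no restriction on the algorithm. We prove a lower bound for every rule for choosing simulations and every way of processing them, and an ABC sampler attains it with the same constant. The optimal proposal lies strictly between the geometric mean and the posterior, at a point set by the dimension and smoothness of the data. The proof rescales the data by a different amount at each $\theta$, after which the whole problem becomes a single classical one: estimating a function at a point in white noise. We build on the renormalization arguments of \citet{DL} and \citet{Low}. To handle adaptivity we use alternatives about which every design point is equally informative, as \citet{Armstrong} does for root-$n$ estimation of treatment effects.

\section{Optimal proposals and tolerances}

Let $\pi$ be a probability density on a compact set $\Theta\subset\R^d$. A simulator is a conditional density $f(x|\theta)$ on $\R^k$, $k\ge1$, and the observed data (or summaries) are placed at $x=0$. Write
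\[
L(\theta)=f(0|\theta),\qquad Z=\int\pi L,\qquad p=\frac{\pi L}{Z},\qquad T(f)=\int\varphi\,p .
\]
The target is $T(f)$, where $\varphi$ is a given bounded function that is not $\pi$-almost everywhere constant.

Fix $\beta>0$ and a positive continuous function $M$ on $\Theta$, both known. The main case is constant $M$. Let $m$ be the largest integer strictly below $\beta$, let $\cP$ be the polynomials on $\R^k$ of degree at most $m$, and put
\[
r=\frac{\beta}{2\beta+k},\qquad \tau=1-r,\qquad h_n=n^{-1/(2\beta+k)} .
\]
Thus $h_n^\beta=n^{-r}$ and $nh_n^k=n^{2r}$. The class $\cF$ consists of the simulators for which there are $P_\theta\in\cP$ with
\begin{equation}\label{class}
|\log f(x|\theta)-P_\theta(x)|\le M(\theta)|x|^\beta\qquad(|x|\le1,\ \theta\in\Theta).
\end{equation}
For $\beta=2$ this follows from a bound on the Hessian of $\log f$ in the data. We call $f_0$ \emph{regular} if $\log f_0$ is continuous on $\{|x|\le1\}\times\Theta$ and satisfies \eqref{class} with $(1-\gamma)M$ in place of $M$, for some $\gamma>0$. From now on $L,Z,p,T$ and $P^0_\theta$ refer to a regular $f_0$.

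We write $f_n\to f_0$ if $f_n\in\cF$ and $\log(f_n/f_0)\to0$ uniformly on $\{|x|\le1\}\times\Theta$. The polynomials $P^n_\theta$ of such a sequence satisfy
\begin{equation}\label{poly}
P^n_\theta\to P^0_\theta\ \text{ uniformly in }\theta,\qquad\text{and }P^0_\theta\text{ is continuous in }\theta.
\end{equation}
Indeed, if two functions obeying \eqref{class} differ by at most $\eta\le1$, their polynomials differ by $O(\eta)$ on the ball of radius $\eta^{1/\beta}$. By rescaling, their coefficients differ by $O(\eta^{1-m/\beta})$.

An \emph{algorithm} with budget $n$ chooses $\theta_1,\dots,\theta_n$ in turn, each as an arbitrary randomized function of the past. It receives a fresh draw $x_i\sim f(\cdot|\theta_i)$ after each choice, and finally reports an estimate $\hat T$. It \emph{settles on} a density $q$ if, under $f_0$, $n^{-1}\sum_i v(\theta_i)\to\int vq$ in probability for every continuous $v$.

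We measure accuracy at $f_0$ in two ways. For $0<\alpha<1/2$, the \emph{error bar} $e_\alpha$ is the infimum of the numbers $c$ such that
\[
\limsup_n\ \mathrm{Pr}_{f_n}\bigl\{\pm n^r(\hat T-T(f_n))>c\bigr\}\le\alpha
\quad\text{for both signs and all }f_n\to f_0 .
\]
The \emph{root mean squared error} $e_\ms$ is defined by
\[
e_\ms^2=\sup_{f_n\to f_0}\ \limsup_n\ n^{2r}\,\E_{f_n}(\hat T-T(f_n))^2 .
\]
The sequences $f_n$ rule out algorithms that simply guess $T(f_0)$. An algorithm with error constant $e$ needs, to leading order, $(e/\delta)^{1/r}$ simulations for accuracy $\delta$.

Now consider ABC with a proposal $q$, a kernel $K$ and a tolerance $h(\theta)=h_nb(\theta)$. We also divide out an estimate $S_\theta\in\cP$ of the local shape $P_\theta-P_\theta(0)$, with $S_\theta(0)=0$. Variable bandwidths and multiplicative corrections are both familiar from kernel smoothing \citep{FG,HG}. Draw the $\theta_i$ independently from $q$ and set
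\begin{equation}\label{abc}
W_i(\psi)=\frac{\pi(\theta_i)}{q(\theta_i)\,h(\theta_i)^k}\,
\psi\Bigl(\frac{x_i}{h(\theta_i)}\Bigr)e^{-S_{\theta_i}(x_i)},
\qquad
\hat T=\frac{\sum_iW_i(K)\varphi(\theta_i)}{\sum_iW_i(K)} .
\end{equation}
We will see that, in units of $n^{-r}$, the bias and the standard deviation of $\hat T$ are governed by $A$ and $\sigma$, where
\begin{equation}\label{Asigma}
A=\int p\,|\varphi-T|\,Mb^\beta,\qquad
\sigma^2=\int\frac{p^2(\varphi-T)^2}{q\,L\,b^k}.
\end{equation}
Define
\begin{equation}\label{opt}
H=\int p\,|\varphi-T|\,M^{1-2r}L^{-r},\qquad
q^*=\frac{\pi L^{\tau}M^{1-2r}|\varphi-T|}{ZH},\qquad
b^*=(LM^2)^{-1/(2\beta+k)} .
\end{equation}
With $t=(b/b^*)^\beta$, substitution in \eqref{Asigma} gives
\begin{equation}\label{tform}
A=H\int q^*t,\qquad \sigma^2=H^2\int\frac{(q^*)^2}{q\,t^{k/\beta}} ,
\end{equation}
so the pair $(q^*,b^*)$ has $A=\sigma=H$. Finally, let $D_s(p\|q)=(s-1)^{-1}\log\int p^sq^{1-s}$ be the R\'enyi divergence, and define the \emph{efficiency} of a proposal by
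\begin{equation}\label{omega}
\omega[q]=\exp\{-D_{1/\tau}(q^*\|q)\}=\Bigl(\int (q^*)^{1/\tau}q^{1-1/\tau}\Bigr)^{-\tau/r}.
\end{equation}

\begin{theorem}
There are positive constants $\kappa_\alpha$ and $\kappa_\ms$, depending only on $(\beta,k,\alpha)$ and $(\beta,k)$ respectively, with the following properties. Let $(e,\kappa)$ stand for either $(e_\alpha,\kappa_\alpha)$ or $(e_\ms,\kappa_\ms)$.
\begin{enumerate}
\item[(a)] Every algorithm has $e\ge\kappa H$ at every regular $f_0$.
\item[(b)] A two-round version of \eqref{abc}, which does not depend on $f_0$, settles on $q^*$ and has $e_\alpha=\kappa_\alpha H$ at every regular $f_0$. For each $\varepsilon>0$, a correction computed from the same simulations gives $e_\ms\le(\kappa_\ms+\varepsilon)H$ at every regular $f_0$.
\item[(c)] At a regular $f_0$, every algorithm that settles on $q$ has $e\ge\kappa H\,\omega[q]^{-r}$. If $q\ge c\pi$ for some $c>0$, this bound is the infimum of $e$ over such algorithms.
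\end{enumerate}
\end{theorem}

So the best use of a proposal $q$ takes $1/\omega[q]$ times as many simulations as the best algorithm, under either criterion. Since $\omega[q]=1$ only for $q=q^*$, the optimal proposal is unique. We construct the constants in \S\ref{sec:const}, prove the lower bounds in \S\ref{sec:lower} and attain them in \S\ref{sec:upper}. Consequences follow in \S\ref{sec:approx} and \S\ref{sec:ex}.

\subsection{The constants}\label{sec:const}

Let $\cG$ be the set of functions $g=P+w$ on $\R^k$ with $P\in\cP$ and $|w(u)|\le|u|^\beta$. Let $\cG_0$ be its smooth, compactly supported members, and let $\|\cdot\|$ be the $L^2$ norm. A \emph{test function} is a bounded function with compact support. In the white noise problem one observes $Y(\psi)=\int\psi g+\xi(\psi)$ for all test functions $\psi$ and estimates $g(0)$. Here $\xi$ is centred Gaussian with covariance $\int\psi\psi'$, and we call $g$ the drift.

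Every compactly supported $g\in\cG$ is an $L^2$ limit of members of $\cG_0$ with the same value at $0$. To see this, write $g=P+|u|^\beta y$ with $|y|\le1$. Outside a ball, $y=-P/|u|^\beta$ is already smooth. Inside a larger ball, approximate $y$ by smooth functions with values in $[-1,1]$ that vanish near $0$.

\subsubsection{Error bars}

The first lemma is classical \citep{SY,Donoho,AK}, and we include its short proof. Let $z$ be the upper $\alpha$-quantile of the standard normal law.

\begin{lemma}\label{kernel}
There are $\kappa_\alpha>0$ and a test function $K$ such that $\int KP=P(0)$ for all $P\in\cP$ and
\[
\int|K(u)|\,|u|^\beta du+z\|K\|=\kappa_\alpha .
\]
For every $c<\kappa_\alpha$ there is $g\in\cG_0$ with $g(0)>c$ and $\|g\|<z$.
\end{lemma}

\begin{proof}
The function $P\mapsto\int(|P|-|u|^\beta)_+^2$ is finite, convex, differentiable and coercive on $\cP$. Let $P_*$ minimize it subject to $P(0)=1$, and let $V$ be the minimum. Then $g_*=\operatorname{sign}(P_*)(|P_*|-|u|^\beta)_+$ lies in $\cG$, with $g_*(0)=1$ and $\|g_*\|^2=V$. Stationarity gives $\int g_*P=0$ whenever $P(0)=0$. Hence
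\[
I:=\int g_*=\int g_*P_*=V+\int|g_*|\,|u|^\beta .
\]
Put $\lambda=(z^2/V)^{1/(2\beta+k)}$, $\kappa_\alpha=\lambda^\beta=(z^2/V)^r$ and $K(u)=g_*(u/\lambda)/(\lambda^kI)$. Then $\int KP=P(0)$, and
\[
\int|K|\,|u|^\beta=\kappa_\alpha(1-V/I),\qquad z\|K\|=\kappa_\alpha V/I .
\]
The function $\lambda^\beta g_*(\cdot/\lambda)\in\cG$ has norm $z$ and value $\kappa_\alpha$ at $0$. Multiply it by a number just below one and approximate from $\cG_0$.
\end{proof}

For $\beta\le2$, symmetry and convexity allow $P_*=1$. Then $K\propto(1-|u/\lambda|^\beta)_+$ and $V=2\beta^2v_k/\{(k+\beta)(k+2\beta)\}$, where $v_k$ is the volume of the unit ball. The weights in \eqref{abc} are then non-negative, and $\beta=2$ gives the Epanechnikov kernel. For $\beta>2$ the weights are signed.

\subsubsection{Mean squared error}

Define $\kappa_\ms^2$ as the supremum of the Bayes risks for squared error over finitely supported priors on $\cG_0$. A two-point prior shows that it is positive, and it is finite because $Y(K)$ has bounded risk. The next lemma shows that it is the minimax risk over $\cG$.

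\begin{lemma}\label{mse}
For every $\varepsilon>0$ there are test functions $\psi_1,\dots,\psi_J$ orthogonal to $\cP$, and a bounded continuous $\Gamma$, such that
\[
\sup_{g\in\cG}\E\bigl\{Y(K)+\Gamma(Y(\psi_1),\dots,Y(\psi_J))-g(0)\bigr\}^2\le\kappa_\ms^2+\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Bounded polynomials.} Let $\cG^C$ be the part of $\cG$ in which the coefficients of $P$ lie in $[-C,C]$. Take a ball outside which all such $P$ satisfy $|P|\le|u|^\beta$, and divide it into finitely many small cells. Given $g=P+w\in\cG^C$, define $\hat g$ to be zero outside the ball and $P+c_j|u|^\beta$ on cell $j$. Here $c_j\in[-1,1]$ is chosen so that $g$ and $\hat g$ have the same integral over the cell. Then $\hat g\in\cG$ and $\hat g(0)=g(0)$.

Let $\bar g$ equal the average of $g$ on each cell and zero elsewhere. By equicontinuity, $\|\hat g-\bar g\|<\eta$ for all $g\in\cG^C$ once the cells are small enough. So $\bar g$ is within $\eta$ of a member of $\cG_0$ whose value at $0$ is $g(0)$.

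Suppose that only the cell integrals of $Y$ are observed, and take a finitely supported prior on $\cG^C$. By sufficiency, its Bayes risk equals that of the full experiment with drifts $\bar g$ and targets $g(0)$. Moving a drift by $\eta$ changes the law of $Y$ by at most $\eta$ in total variation, and estimates may be kept in $[-C,C]$. The Bayes risk is therefore at most $\kappa_\ms^2+4C^2\eta$.

Functions of the cell integrals with values in $[-C,C]$ form a convex, weak-$*$ compact set, on which each risk is convex and lower semicontinuous. The minimax theorem \citep{Sion} thus equates the minimax risk with the supremum of these Bayes risks. For small $\eta$ we obtain an estimator with risk at most $\kappa_\ms^2+\varepsilon/4$ on $\cG^C$.

\emph{Clipping.} Project this estimator onto $[Y(K)-c_0,Y(K)+c_0]$. If $|Y(K)-g(0)|\le c_0$, the error does not increase. Otherwise it is at most $2|Y(K)-g(0)|$. The variable $Y(K)-g(0)$ is Gaussian with fixed variance and a mean that is bounded over $\cG$. So for a large $c_0$, independent of $C$, the risk on $\cG^C$ is at most $\kappa_\ms^2+\varepsilon/2$. Write the result as $Y(K)+\Gamma_0(Y)$, with $|\Gamma_0|\le c_0$.

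\emph{All polynomials.} We use Hunt--Stein averaging. Let $e_l$ be the monomials in $\cP$, choose test functions $K_l$ with $\int K_le_{l'}=\delta_{ll'}$, and put $\Pi Y=\sum_lY(K_l)e_l$. Let $Q$ be a random polynomial with independent coefficients, uniform on $[-C,C]$. Define
\[
\Gamma(Y)=\E_Q\Gamma_0(Y-\Pi Y+Q),\qquad \Gamma_1(Y)=\E_Q\Gamma_0(Y+Q).
\]
The error of $Y(K)+\Gamma(Y)$ is unchanged when a polynomial is added to $g$, so assume $g=w$. Then $Y+Q$ has its drift in $\cG^C$, and the error of the clipped estimator applied to it is $Y(K)+\Gamma_0(Y+Q)$. Jensen's inequality gives
\[
\E\{Y(K)+\Gamma_1(Y)\}^2\le\kappa_\ms^2+\varepsilon/2 .
\]
Comparing the uniform laws of $Q$ and $Q-\Pi Y$ gives $|\Gamma-\Gamma_1|\le c_0\sum_l|Y(K_l)|/C$. This tends to zero in mean square as $C\to\infty$, uniformly in $w$. For large $C$ the risk is thus at most $\kappa_\ms^2+3\varepsilon/4$ on all of $\cG$.

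Finally, $(Y-\Pi Y)(\psi)=Y(\tilde\psi)$, where $\tilde\psi=\psi-\sum_l(\int\psi e_l)K_l$ is orthogonal to $\cP$. So $\Gamma$ is a function of finitely many $Y(\psi_j)$, with the $\psi_j$ linearly independent and orthogonal to $\cP$. This Gaussian vector has a fixed non-singular covariance and a bounded mean, so its densities have a common integrable envelope. We may therefore replace $\Gamma$ by a bounded continuous function at a cost of $\varepsilon/4$.
\end{proof}

\subsection{Lower bounds for adaptive algorithms}\label{sec:lower}

We perturb $f_0$ near the observation, with amplitude $a(\theta)$ and width $b(\theta)$. One simulation at $\theta$ carries information about the perturbation in proportion to $La^2b^k$. At the largest amplitude allowed by \eqref{class}, the width $b^*$ makes this quantity constant, so the choice of $\theta$ gives the algorithm no advantage.

\begin{lemma}\label{lower}
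Let $a$ and $b>0$ be smooth functions with $|a|\le Mb^\beta$ on $\Theta$. Put $\iota=La^2b^k$, and suppose $A_0=\int p(\varphi-T)a>0$. Assume either that $\iota\le1$, or that the algorithm settles on a density $q$ with $\int q\iota\le1$. Then $e\ge\kappa A_0$ for both criteria.
\end{lemma}

\begin{proof}
\emph{The alternatives.} Fix finitely many $g=P_g+w_g$ in $\cG_0$. Choose $\rho$ so that, for each of them, $g(u)=0$ and $|P_g(u)|\le\gamma|u|^\beta$ when $|u|\ge\rho/\max b$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $\{|u|\le\rho\}$. With $R_\theta=\log f_0(\cdot|\theta)-P^0_\theta$, define
\[
v_g(x,\theta)=n^{-r}a(\theta)\,g\Bigl(\frac{x}{h_nb(\theta)}\Bigr),\qquad
f_{n,g}(x|\theta)\propto f_0(x|\theta)\exp\{-\chi(x/h_n)R_\theta(x)+v_g(x,\theta)\},
\]
normalized in $x$. The choice $g=0$ gives a reference simulator $f_{n,0}$.

Up to a polynomial in $\cP$, $\log f_{n,g}$ equals
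\[
\{1-\chi(x/h_n)\}R_\theta(x)+n^{-r}a\,w_g(x/(h_nb)).
\]
For $|x|\le\rho h_n$ the first term vanishes and the second is at most $M|x|^\beta$ in absolute value. For $\rho h_n<|x|\le1$ the two bounds are $(1-\gamma)M|x|^\beta$ and $\gamma M|x|^\beta$. So $f_{n,g}\in\cF$ for large $n$.

The exponent in $f_{n,g}$ is $O(n^{-r})$ and vanishes outside a set of probability $O(h_n^k)$. The normalizing constant is therefore $1+o(n^{-r})$, and $f_{n,g}\to f_0$. Also $f_{n,g}(0|\theta)=L\{1+n^{-r}a\,g(0)+o(n^{-r})\}$ uniformly in $\theta$, whence
\begin{equation}\label{target}
n^r\{T(f_{n,g})-T\}\to A_0\,g(0).
\end{equation}

\emph{The likelihood ratios.} Let $\E_\theta$ denote expectation under $f_{n,0}(\cdot|\theta)$. A change of variables gives, uniformly in $\theta$,
\[
\E_\theta v_g=O(n^{r-1}),\qquad
\E_\theta v_gv_{g'}=\frac{\iota(\theta)\int gg'+o(1)}{n},\qquad
\E_\theta|v_g|^3=O(n^{-1-r}).
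\]
As $r<1/2$, it follows that $\log\E_\theta e^{v_g}=\E_\theta v_g+\iota(\theta)\|g\|^2/(2n)+o(1/n)$. The rule for choosing the $\theta_i$ cancels from the likelihood ratio of a whole run. The log-likelihood ratio of $f_{n,g}$ to $f_{n,0}$ is therefore
\begin{equation}\label{llr}
\sum_i\{v_g(x_i,\theta_i)-\E_{\theta_i}v_g\}-\frac{\|g\|^2}{2n}\sum_i\iota(\theta_i)+o(1).
\end{equation}

Put $\zeta=1-\iota$ in the first case of the lemma and $\zeta=1-\int q\iota$ in the second. Then $n^{-1}\sum_i(\iota+\zeta)(\theta_i)\to1$ in probability under $f_0$. The same holds under $f_{n,0}$. Indeed, the $\chi^2$ divergence of $f_{n,0}(\cdot|\theta)$ from $f_0(\cdot|\theta)$ is $O(1/n)$ uniformly in $\theta$. So the likelihood ratio of the run has a bounded second moment under $f_0$, and the Cauchy--Schwarz inequality applies.

Following \citet{Armstrong}, we add observations, which can only help the estimator. With the $i$th simulation, reveal an independent white noise with drift $\{\zeta(\theta_i)/n\}^{1/2}g$. Under $g=0$ this adds
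\[
\sum_i\{\zeta(\theta_i)/n\}^{1/2}\xi_i(g)-\frac{\|g\|^2}{2n}\sum_i\zeta(\theta_i)
\]
to \eqref{llr}. The centred terms form a vector martingale indexed by $g$. Its summed conditional covariances converge in probability to $\int gg'$, and its summed conditional third absolute moments tend to zero. These are the conditions of the martingale central limit theorem \citep[Ch.~3]{HH}. Hence the likelihood ratios $\Lambda_{n,g}$ of the enlarged experiment converge jointly in law to $\exp\{\xi(g)-\|g\|^2/2\}$, which are those of the white noise problem.

\emph{The two criteria.} For prior weights $\mu_g$, the Bayes risk for the scaled squared error is
\[
\E\min_y\sum_g\mu_g\Lambda_{n,g}\bigl[y-n^r\{T(f_{n,g})-T\}\bigr]^2 .
\]
The integrand is a non-negative continuous function of the likelihood ratios and the targets. By \eqref{target} and Fatou's lemma, the lower limit is at least $A_0^2$ times the white noise Bayes risk. Taking the supremum over priors gives $e_\ms\ge\kappa_\ms A_0$.

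For error bars, use a pair $\pm g$ with $g(0)>0$ and $\|g\|<z$. We have
\[
\mathrm{Pr}_{f_{n,g}}(\hat T\le T)+\mathrm{Pr}_{f_{n,-g}}(\hat T>T)\ge\E\min(\Lambda_{n,g},\Lambda_{n,-g}).
\]
The right side has lower limit at least $2\Phi(-\|g\|)>2\alpha$, where $\Phi$ is the normal distribution function. If $e_\alpha<A_0g(0)$, then by \eqref{target} each probability on the left has upper limit at most $\alpha$, a contradiction. Lemma \ref{kernel} now gives $e_\alpha\ge\kappa_\alpha A_0$.
\end{proof}

\begin{proof}[Proof of (a) and of the lower bound in (c)]
Any $a,b$ with $|a|\le Mb^\beta$ satisfy $\iota\le(b/b^*)^{2\beta+k}$. Given $b$, let $a$ approximate $\operatorname{sign}(\varphi-T)Mb^\beta$ in $L^1(p)$, subject to this constraint. Then $A_0$ approaches $H\int q^*(b/b^*)^\beta$. For (a), take smooth $b\le b^*$ converging uniformly to $b^*$.

For (c), let $t\ge0$ be bounded with $\int qt^{1/r}<1$. Take smooth positive $b$ converging boundedly and almost everywhere to $b^*t^{1/\beta}$. Eventually $\int q\iota\le1$, so $e\ge\kappa H\int q^*t$. The exponents $1/r$ and $1/\tau$ are conjugate, so the supremum of $\int q^*t$ over such $t$ is
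\[
\Bigl(\int(q^*/q)^{1/\tau}q\Bigr)^{\tau}=\omega[q]^{-r}.
\]
If $q^*$ gives mass to $\{q=0\}$, the supremum is infinite and $\omega[q]=0$.
\end{proof}

When $\log f_0$ is smooth, so are the alternatives, and every $\theta$-derivative of $\log(f_{n,g}/f_0)$ tends to zero uniformly. The lower bounds therefore survive any amount of additional smoothness in $\theta$. In particular, they cannot be beaten by an emulator that interpolates across parameters.

\subsection{Attaining the bounds}\label{sec:upper}

\subsubsection{The main round}

We use \eqref{abc} with the kernel of Lemma \ref{kernel}. For squared error we take $\Gamma$ and $\psi_j$ from Lemma \ref{mse}, together with a number $\hat A>0$, and report
\begin{equation}\label{corr}
\tilde T=\hat T+n^{-r}\hat A\,\Gamma\Bigl(\frac{\hat U_1}{\hat A},\dots,\frac{\hat U_J}{\hat A}\Bigr),\qquad
\hat U_j=n^r\,\frac{\sum_iW_i(\psi_j)\{\varphi(\theta_i)-\hat T\}}{\sum_iW_i(K)},
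\end{equation}
clipped to $[\inf\varphi,\sup\varphi]$. If any step is undefined, we report an arbitrary point of that interval.

\begin{lemma}\label{upper}
Let $f_n\to f_0$ and $T_n=T(f_n)$. Let $q,b,S,\hat A$ be deterministic, but allow them to depend on $n$. Suppose that, uniformly in $\theta$, $b$ and $1/b$ are bounded, $\pi/q=O(\log n)$, and $S_\theta\to P^0_\theta-P^0_\theta(0)$. Suppose also that the integrals \eqref{Asigma}, with $T_n$ in place of $T$, converge to positive limits $A$ and $\sigma^2$. Then:
\begin{enumerate}
\item[(i)] for both signs, $\limsup_n\mathrm{Pr}\{\pm n^r(\hat T-T_n)>A\int|K|\,|u|^\beta+z\sigma\|K\|\}\le\alpha$;
\item[(ii)] if $\sigma=A$ and $\hat A\to A$, then $\limsup_n n^{2r}\E(\tilde T-T_n)^2\le A^2(\kappa_\ms^2+\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\psi\in\{K,\psi_1,\dots,\psi_J\}$ put
\[
U(\psi)=\frac{n^r}{nZ}\sum_iW_i(\psi)\{\varphi(\theta_i)-T_n\},\qquad
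N(\psi)=\frac1{nZ}\sum_iW_i(\psi).
\]
Each such $\psi$ satisfies $\int\psi P=P(0)\int\psi$ for $P\in\cP$.

Let $L_n=f_n(0|\cdot)$. By \eqref{poly}, the polynomial $\Delta_\theta=P^n_\theta-P^n_\theta(0)-S_\theta$ tends to zero uniformly. Let $Q_\theta\in\cP$ be the Taylor polynomial of $e^{\Delta_\theta}$ at $0$. Then $Q_\theta(0)=1$ and $e^{\Delta_\theta}-Q_\theta=o(1)|x|^{m+1}$. Since $m+1\ge\beta$, condition \eqref{class} gives, uniformly for $|x|=O(h_n)$,
\begin{equation}\label{expand}
f_n(x|\theta)e^{-S_\theta(x)}=L_n(\theta)\{Q_\theta(x)+\tilde R_\theta(x)\},\qquad
|\tilde R_\theta(x)|\le(1+o(1))M|x|^\beta .
\end{equation}
In $\E U(\psi)$, the polynomial contributes a multiple of $\int\pi(\varphi-T_n)L_n$, which is zero. Thus $\E U(\psi)=\int\psi w_n$, where on the supports of the test functions
\[
w_n(u)=\frac{n^r}{Z}\int\pi(\varphi-T_n)L_n\tilde R_\theta(h(\theta)u)\,d\theta,\qquad
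|w_n(u)|\le(A+o(1))|u|^\beta .
\]
The change of variables $x=h(\theta)u$ also gives
\[
\operatorname{Cov}\{U(\psi),U(\psi')\}
=\int\frac{\pi^2(\varphi-T_n)^2}{Z^2q\,b^k}\Bigl(L\int\psi\psi'+o(1)\Bigr)d\theta+O(1/n)
\ \longrightarrow\ \sigma^2\int\psi\psi' .
\]
The summands of $U(\psi)$ are independent and uniformly $O(n^{-r}\log n)$. So the centred $U(\psi)$ are jointly asymptotically normal and have bounded fourth moments.

Likewise $\E N(\psi)\to\int\psi$, and both the summands and the variance of $N(\psi)$ are $O(n^{-2r}\log n)$. Hence $N(K)\to1$ and $N(\psi_j)\to0$ in probability, and Bernstein's inequality gives $\mathrm{Pr}\{N(K)<1/2\}=o(1/n)$. Since $n^r(\hat T-T_n)=U(K)/N(K)$, part (i) follows.

For (ii), note that
\[
\hat U_j=\frac{U(\psi_j)-n^r(\hat T-T_n)N(\psi_j)}{N(K)}=U(\psi_j)+o_P(1).
\]
Every subsequence has a further subsequence along which $w_n/A$ converges weak-$*$, on those supports, to some $w$ with $|w|\le|u|^\beta$. Along it, $n^r(\tilde T-T_n)/A$ before clipping converges in law to $Y(K)+\Gamma(Y(\psi_1),\dots,Y(\psi_J))$ with drift $w$. On the event $N(K)\ge1/2$, the scaled error is at most $2|U(K)|+O(1)$, so its square is uniformly integrable. Clipping never increases the error, and makes the contribution of the complementary event $o(n^{2r-1})$. Lemma \ref{mse} completes the proof.
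\end{proof}

\subsubsection{The first round}

The inputs of the main round can be learned from $o(n)$ simulations. We give a crude method that is easy to analyse. Let $\eta=1/\log n$, and fix points $u_l$ with $|u_l|\le1/2$ at which interpolation from $\cP$ is uniquely solvable.

Take the first $\lceil\log n\rceil$ points of a fixed dense sequence in $\Theta$, and run $\lceil\sqrt n\rceil$ simulations at each. For each $l$, divide the fraction of outputs in the ball of centre $\eta u_l$ and radius $\eta^{\beta+1}$ by the volume of that ball. Let $\hat P_\theta\in\cP$ interpolate the logarithms of these values at the points $\eta u_l$, and extend it to $\Theta$ by the nearest design point. Also run $\lceil\sqrt n\rceil$ simulations from the prior, and let $\hat T_0$ be the average of $\varphi$ over those with $|x|\le\eta^{2/\min(\beta,1)}$.

Let $f_n\to f_0$. On the $l$th small ball, $\log f_n=P^n_\theta(\eta u_l)+O(\eta^\beta)$. On the ball used for $\hat T_0$, $f_n(x|\theta)=L_n(\theta)(1+O(\eta^2))$. All these balls have probability at least a fixed power of $\eta$. By Hoeffding's inequality, outside an event of probability $o(1/n)$, the interpolated values have errors $O(\eta^\beta)$ and $\hat T_0-T_n=O(\eta^2)$. The coefficients of $\hat P_\theta-P^n_\theta$ are then $O(\eta^{\beta-m})$ at the design points. With \eqref{poly}, we obtain outside that event, for large $n$,
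\begin{equation}\label{pilot}
\hat P_\theta\to P^0_\theta\ \text{ uniformly, at a deterministic rate},\qquad |\hat T_0-T_n|\le\eta .
\end{equation}

\begin{proof}[Proof of (b) and of the rest of (c)]
Put $\hat L(\theta)=\exp\hat P_\theta(0)$ and $\hat p\propto\pi\hat L$. Spend the remaining $n-o(n)$ simulations on the main round, with
\[
q\propto\pi\hat L^\tau M^{1-2r}(|\varphi-\hat T_0|+\eta),\qquad
b=(\hat LM^2)^{-1/(2\beta+k)},\qquad S_\theta=\hat P_\theta-\hat P_\theta(0),
\]
and $\hat A=\int\hat p\,|\varphi-\hat T_0|Mb^\beta$. Under \eqref{pilot},
\[
|\varphi-T_n|\le|\varphi-\hat T_0|+\eta\le|\varphi-T_n|+2\eta ,
\]
so $(\varphi-T_n)^2/(|\varphi-\hat T_0|+\eta)\to|\varphi-T|$ uniformly. It follows that $q\to q^*$ in $L^1$, and that the hypotheses of Lemma \ref{upper} hold with $A=\sigma=H$. This is true along every sequence of first-round outcomes satisfying \eqref{pilot}, so the conclusions hold uniformly over those outcomes. The other outcomes contribute $o(1)$ to either criterion. By Lemma \ref{kernel}, the threshold in (i) is $\kappa_\alpha H$. Together with (a), this proves (b).

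Now let $q\ge c\pi$, so that $q^*/q$ is bounded (with $0/0=0$). Propose from $q$, take $S_\theta=P^0_\theta-P^0_\theta(0)$, and start from
\[
b=b^*\max(q^*/q,\,1/j)^{1/(\beta+k)} .
\]
Write $\Omega=\int(q^*)^{1/\tau}q^{1-1/\tau}$. By \eqref{tform} and dominated convergence, $A\to H\Omega$ and $\sigma^2\to H^2\Omega$ as $j\to\infty$. Multiplying $b$ by a constant leaves $A^{1-2r}\sigma^{2r}$ unchanged, and we choose the constant so that $A=\sigma$. Their common value tends to $H\Omega^\tau=H\omega[q]^{-r}$, and Lemma \ref{upper} gives the claim. Knowledge of $f_0$ is again unnecessary, because the first round estimates $b$ and $S$ uniformly consistently.
\end{proof}

\subsection{Simple forms and approximations of the optimal proposal}\label{sec:approx}

From here on $M$ is constant. Unless stated otherwise, $\varphi$ is the indicator of a set of posterior probability $1/2$. Then $|\varphi-T|$ is constant, which is the case that the effective sample size describes \citep{FB}. Write
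\[
q_s\propto\pi L^s,\qquad F(s)=\log\int\pi L^s,\qquad \nu=\tau/r=1+k/\beta .
\]
We have $q^*=q_\tau$, and substitution in \eqref{omega} gives
\begin{equation}\label{gap}
-\log\omega[q_s]=F(s)+\nu F(1-s/\nu)-(\nu+1)F(\tau).
\end{equation}

\subsubsection{The tempered posterior and the prior}

By the theorem, the least budget for an error bar $\delta$ is, to leading order,
\begin{equation}\label{budget}
\Bigl(\frac{\kappa_\alpha H}{\delta}\Bigr)^{1/r}
=\frac{z^2M^{k/\beta}}{V(2\delta)^{2+k/\beta}}\cdot\frac{e^{-D_\tau(p\|\pi)}}{Z}.
\end{equation}
Taking $s=0$ in \eqref{gap} gives $\omega[\pi]=e^{-D_\tau(p\|\pi)}$. So $e^{D_\tau(p\|\pi)}$ is exactly the factor by which the best sequential method improves on the best method that simulates from the prior.

Neither $q_\tau$ nor $b^*$ depends on $\varphi$, so one weighted sample serves every expectation. For any $\varphi$ with $|\varphi-T|\le1/2$, the quantities \eqref{Asigma} are no larger than they are for the 50\% set. The budget \eqref{budget} therefore gives an error bar of at most $\delta$ for each of them.

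\subsubsection{The geometric mean}

If the tolerance is the same at every $\theta$, then $\sigma^2=(4Zb^k)^{-1}\int\pi p/q$. After balancing $A$ and $\sigma$, Lemma \ref{upper} gives the budget \eqref{budget} with $\int\pi p/q$ in place of $e^{-D_\tau(p\|\pi)}$. By the Cauchy--Schwarz inequality this integral is smallest at the geometric mean $q_{1/2}$, where it equals $e^{-D_{1/2}(p\|\pi)}$. This recovers the proposal of \citet{FP}.\footnote{The functional of \citet{AWF} contains the further factor $\int qp/\pi$. That factor cancels if the density of accepted parameters in their effective sample size is normalized to unit mass. Their geometric mean approximation is then the exact optimum for a common tolerance.}

The optimal sampler does better by widening its tolerance in the tails. The prefactor $\pi/(qh^k)$ of its weights varies as $L^{-r}$, compared with $L^{-1/2}$ for the geometric mean. It can therefore afford a more concentrated proposal.

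\subsubsection{The posterior}

With a common tolerance, proposing from the posterior gives $\int\pi p/q=1$, the same as the prior. With the right tolerance it is nearly optimal for a large class of problems.

\begin{corollary}
Let $\pi$ be uniform on a convex body in $\R^d$ and let $L$ be log-concave. For $0<s<\nu$,
\[
\omega[q_s]\ge G(s)^d,\qquad G(s)=s\,(1-s/\nu)^\nu(1+1/\nu)^{\nu+1}.
\]
In particular,
\[
\omega[p]\ge\exp\Bigl\{-\frac{d\,\beta^2}{2k(k+\beta)}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The function $F(s)+d\log s$ is concave \citep{FMW}. Indeed,
\[
s^d\int_\Theta L^s=\int_{s\Theta}\exp\{s\log L(y/s)\}\,dy
\]
is a marginal of a log-concave function of $(y,s)$, and such marginals are log-concave \citep{Prekopa}. The point $\tau$ is the average of $s$ and $1-s/\nu$ with weights $1$ and $\nu$. Applying concavity in \eqref{gap} gives the first claim.

With $y=1/\nu$ we have $-\log G(1)=-y^{-1}\log(1-y^2)-\log(1+y)$. This power series starts at $y^2$ and has coefficients in $[0,1/2]$. Its sum is at most $y^2/\{2(1-y)\}=\beta^2/\{2k(k+\beta)\}$.
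\end{proof}

For $\beta=2$ and at least one summary per parameter, $\omega[p]\ge e^{-2/(k+2)}>1/2$. The posterior proposal, used optimally, then needs fewer than twice the simulations of the best algorithm, and the ratio tends to one as $k$ grows.

\subsection{Example}\label{sec:ex}

Let $f_0(\cdot|\theta)=\mathcal N(\theta,I_d)$, so that $k=d$, and suppose the user knows only \eqref{class} with $\beta=2$ and some $M>1/2$. Let $\pi$ be uniform on a centred cube, and let $\varphi$ indicate that the first coordinate is positive. As the cube grows, $q_s$ tends to $\mathcal N(0,I_d/s)$, so the optimal proposal has variance $(d+4)/(d+2)$ in each coordinate. The kernel of \citet{Beaumont} triples the posterior variance and corresponds to $s=1/3$.

In this limit $F(s)=-(d/2)\log s$, up to an affine function that cancels in \eqref{gap}. Hence $\omega[q_s]\to G(s)^{d/2}$. For the geometric mean with a common tolerance, the ratio of budgets $e^{D_{1/2}-D_\tau}$ tends to $\{(1+1/\nu)^{\nu+1}/4\}^{d/2}$. Table \ref{tab} lists some values.

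\begin{table}[h]
\centering
\begin{tabular}{llcccc}
\hline
Proposal & Tolerance & $d=1$ & $d=3$ & $d=10$ & $d=30$\\
\hline
Tripled variance, $q_{1/3}$ & optimal & 0.91 & 0.66 & 0.16 & 0.002\\
Geometric mean, $q_{1/2}$ & common & 0.95 & 0.73 & 0.22 & 0.005\\
Geometric mean, $q_{1/2}$ & optimal & 0.99 & 0.90 & 0.51 & 0.077\\
Posterior, $q_1$ & optimal & 0.83 & 0.86 & 0.93 & 0.97\\
Tempered posterior, $q_\tau$ & optimal & 1 & 1 & 1 & 1\\
\hline
\end{tabular}
\caption{Efficiency relative to the best algorithm in the Gaussian example, from the closed forms in the text. The budget tends to infinity first, and then the width of the prior.}
\label{tab}
\end{table}

As $d\to\infty$, $G(s)\to se^{1-s}$. The efficiency of the geometric mean therefore decays geometrically, by a factor of about $0.908$ per dimension, whatever estimator is applied to its simulations. The efficiency of the posterior tends to one, by the corollary. This reverses the ranking found under a common tolerance.

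\section{Conclusions}

We have found the exact asymptotic simulation cost of a posterior expectation for smooth black-box simulators with continuous data. The optimal proposal is the tempered posterior \eqref{opt}. Its exponent moves from $1/2$ to $1$ as the dimension of the data grows relative to their smoothness, and \eqref{omega} gives the cost of using any other proposal. Two rounds of weighted ABC with a parameter-dependent tolerance reach the optimum. Further rounds, acquisition rules and more flexible estimators cannot improve the leading constant.

The results concern large budgets at a fixed model, with known $\beta$ and $M$ and a likelihood bounded away from zero on $\Theta$. They leave room for gains at small budgets, from parametric knowledge of the data distribution, and from access to the simulator's internals. They also do not identify the optimal proposal for losses on the posterior density itself, such as total variation.

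\end{document}
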